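# On Learning Causal Structures without Faithfulness, for Variables of Any Kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take the task of learning the Markov equivalence class of a causal Bayesian network from non-experimental data. For categorical variables, Lin and Zhang (2020) proved that some method converges to the truth almost everywhere, on a maximal domain, and with adherent local uniformity, and that every such method succeeds on all faithful networks. They conjectured extensions to linear Gaussian models and to variables of many other kinds. This paper determines how far their theorem extends. On the space of all networks, it holds as stated if and only if there are just two variables or every variable has a countable range. It holds for *arbitrary* standard Borel variables, with no regularity assumption, once a method may carry a tolerance parameter. We then give necessary and sufficient conditions for the theorem to survive a background assumption on the distribution, and use them to prove the linear Gaussian conjecture. Finally, if only the existence of a density is assumed, almost everywhere convergence without a tolerance is achievable when all variables are continuous, but not when three or more variables include both discrete and continuous ones.

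## 1 Introduction

Suppose that we observe a causal system without intervening, and want to learn its causal graph up to Markov equivalence. Inequivalent graphs can generate the same distribution, so every learning method fails on some networks. The customary choice is to design methods that succeed on all *faithful* networks (Spirtes et al., 2000). Lin and Zhang (2020) showed how to derive this choice from three desiderata:

- $(a)$ convergence to the truth *almost everywhere*;
- $(b)$ convergence on a *maximal domain*;
- $(c)$ convergence with *adherent local uniformity*.

For categorical variables, they proved that the three are jointly achievable and jointly force success on every faithful network. Their paper ends by conjecturing the same for linear Gaussian models, and by proposing that a suitable generalization should cover variables of many kinds.

Later work points in two directions. Boeken et al. (2026a) proved that faithful networks are open and dense in total variation for arbitrary standard Borel variables. They also obtained consistency on an open dense set for regular exponential families and for bounded, equicontinuous conditional densities. On the other hand, conditional independence given a continuous variable admits no nontrivial test of uniform level (Shah and Peters, 2020), no consistent finite-precision test (Boeken et al., 2026b), and indeed no pointwise consistent test (Sutherland, 2026). These results leave the main question open: *for which variables, and under which background assumptions, can success on the faithful networks be derived from achievable desiderata?*

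The answer has three parts.

- With no background assumption, the theorem of Lin and Zhang holds exactly when there are two variables or all variables are countable. For methods with a tolerance parameter, it holds for variables of every kind (theorem 1).
- With a tolerance, the theorem survives a background assumption exactly when the u-minimal networks remain dense. Without a tolerance, and for any dominated model, one further geometric condition is necessary and sufficient (theorem 2).
- The theorem holds as stated for linear Gaussian models, and for positive densities with a known Lipschitz bound. As assumptions are weakened from there, ordinary methods lose first $(c)$, then $(b)$, and then $(a)$ (theorem 3).

Several ingredients are borrowed. The sacrifice argument and the ordering of hypotheses are due to Lin and Zhang. Interpolation between causal mechanisms comes from Boeken et al. (2026a). Sutherland (2026, proposition 1.7) gives a universally consistent estimator of conditional dependence and uses it with a fixed threshold; the estimator here is in addition stable under perturbation, as $(c)$ requires. Hiding dependence in the fine structure of a conditioning variable is the idea of Shah and Peters, and Baire category arguments about conditional independence appear in Boeken et al. (2026b) and Sutherland (2026). Testing criteria based on convex hulls and countable covers go back to Kraft (1955), Dembo and Peres (1994), and Ermakov (2015).

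Sections 2 and 3 give the definitions. Section 4 states and discusses the main result, section 5 strengthens it, and section 6 proves the lemma behind its generality. The remaining proofs are in the appendices. Defined terms appear in **boldface**.

## 2 Standard Definitions

Fix variables $X_1,\dots,X_K$ with $K\ge2$. Each has a standard Borel range with at least two points. A **graph** is a directed acyclic graph on these variables. A **statement** has the form $A\perp B\mid C$, where $A,B,C$ are disjoint sets of variables and $A,B$ are nonempty. Let $\mathcal I(G)$ be the set of statements that $G$ entails by d-separation, and $\mathcal I(P)$ the set of those true of the distribution $P$.

Say that $G$ is **Markov** to $P$ if $\mathcal I(G)\subseteq\mathcal I(P)$. Equivalently, $P$ is generated by kernels $p_i(dx_i\mid x_{\mathrm{pa}(i)})$, one for each variable given its parents (Lauritzen et al., 1990). Graphs are **equivalent**, written $G\sim G'$, if $\mathcal I(G)=\mathcal I(G')$. The hypothesis $H_G$ says that the true graph is equivalent to $G$. A complete graph entails no statement, so it is Markov to every distribution.

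A background assumption is represented by a **model**, which is any nonempty set $\mathcal P$ of joint distributions. The **unrestricted model** contains them all. Put
$$M_G=\{P\in\mathcal P: G\text{ is Markov to }P\}.$$
A **state** is a pair $(G,P)$ with $P\in M_G$. Each $M_G$ carries the total variation distance $\Delta(P,Q)=\sup_E|P(E)-Q(E)|$, and the state space is the topological disjoint union of the $M_G$. This is the topology used by Lin and Zhang.

A state $(G,P)$ is

- **faithful** if $\mathcal I(G)=\mathcal I(P)$;
- **u-minimal** if $\mathcal I(G')\subseteq\mathcal I(G)$ for every $G'$ Markov to $P$;
- **minimal** if no $G'$ Markov to $P$ has $\mathcal I(G')\supsetneq\mathcal I(G)$.

Each condition implies the next. Since there are finitely many graphs, $(G,P)$ is u-minimal exactly when every minimal state $(G',P)$ has $G'\sim G$.

An **ordinary method** $\hat H$ maps samples of each size measurably to hypotheses. Observations are IID. The method **converges to the truth** in $(G,P)$ if $P^n(\hat H=H_G)\to1$. A limit holds **uniformly near** a point if it holds uniformly on some neighborhood of that point.

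## 3 Key Definitions: Convergence with a Tolerance

A procedure for causal discovery often comes with a threshold below which dependence is ignored. Accordingly, a **tunable method** is a family $(\hat H^\lambda)_{\lambda>0}$ of ordinary methods, indexed by a **tolerance** $\lambda$. Its **domain** consists of the states in which $\hat H^\lambda$ converges to the truth for all sufficiently small $\lambda$. An ordinary method counts as a tunable method that ignores $\lambda$.

A tolerance does nothing to remove nonidentifiability. Every domain $D$ has this property:
$$\text{if }(G,P)\in D,\text{ then }(G',P)\in D\iff G'\sim G.\tag{1}$$
In particular, no domain contains every state of the unrestricted model, because both the empty graph and a complete graph are Markov to a product distribution.

Here are the modes of convergence.

- $(a)$ **Almost everywhere:** the complement of the domain is nowhere dense.
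- $(b)$ **Maximal:** no method has a strictly larger domain.
- $(c)$ **Adherently locally uniform:** each state in the domain has a neighborhood $O$ such that, for all sufficiently small $\lambda$, $\hat H^\lambda$ converges to the truth uniformly near every state of $O$.
- $(c^\circ)$ **Stable:** the domain is open.

Mode $(c)$ implies $(c^\circ)$. For ordinary methods, $(a)$, $(b)$, and $(c)$ are exactly the modes of Lin and Zhang. (By lemma 6, it makes no difference whether the competitors of an ordinary method in $(b)$ are allowed to be tunable.)

Say that **the trichotomy holds** for a class of methods if the class is nonempty, the intersection of its domains is the set of u-minimal states, and their union is the set of minimal states. Success is then mandatory in the u-minimal states, which include all faithful states. It is forbidden in the non-minimal states and optional in the rest. In these terms, Lin and Zhang prove the trichotomy for ordinary methods achieving $(a)+(b)+(c)$, in the unrestricted model with finite ranges.

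## 4 Main Result & Discussion

**Theorem 1.** *Take the unrestricted model on any $K\ge2$ variables with standard Borel ranges.*

1. *The trichotomy holds for the tunable methods achieving $(a)+(b)+(c)$. In particular, such methods exist, and every faithful state lies in the domain of each.*
2. *If $K=2$ or every range is countable, the trichotomy holds for the ordinary methods achieving $(a)+(b)+(c)$.*
3. *In every other case, an ordinary method can achieve $(a)+(c)$ or $(b)+(c)$, but none achieves $(a)+(b)$.*

The proof is in appendix B.

Clause 1 supplies a generalization of the sort that Lin and Zhang proposed. The variables may be real numbers, vectors, or sample paths. The distribution need not have a density, and mechanisms may be deterministic or discontinuous.

Convergence with a tolerance is weaker than ordinary convergence, because how small $\lambda$ must be depends on the unknown state. Clauses 2 and 3 say exactly when this weakening can be avoided. Clause 2 contains the original result as the case of finite ranges. Clause 3 shows that, in the remaining cases, no rule for choosing $\lambda$ from the data or the sample size can preserve the three desiderata.

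The positive half of clause 3 is also informative. An ordinary method can converge locally uniformly on an open dense set with no regularity assumption, even though conditional independence has no consistent test. What cannot be had is a maximal method of this kind: every ordinary method that converges almost everywhere can be strictly improved.

## 5 Main Result Strengthened

We now allow an arbitrary model. A set $U$ of distributions **mimics** a distribution $Q$ if
$$\int h\,dQ^n\le\sup_{P\in U}\int h\,dP^n$$
for every $n$ and every bounded measurable function $h$ of $n$ observations. Thus any bound on the probability of a sample event that holds throughout $U$ also holds at $Q$. Write $\operatorname{Mim}(U)$ for the set of members of $\mathcal P$ that $U$ mimics. A subset $U$ of $M_G$ is **sealed** (for $G$) if $\operatorname{Mim}(U)\subseteq M_G$.

A model is **dominated** if its members have densities with respect to one $\sigma$-finite measure. In that case, by the Hahn–Banach theorem, $U$ mimics $Q$ exactly when each $Q^n$ lies in the closed convex hull of $\{P^n:P\in U\}$ (compare Kraft, 1955). So being sealed is a geometric property.

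Let $N_G$ be the set of $P\in M_G$ for which $(G,P)$ is minimal.

**Theorem 2.** *Let $\mathcal P$ be any model.*

1. *The domain of any tunable method achieving $(a)+(b)+(c^\circ)$ contains every u-minimal state and no non-minimal state.*
2. *The trichotomy holds for the tunable methods achieving $(a)+(b)+(c)$ if and only if the u-minimal states are dense.*

*Suppose further that $\mathcal P$ is dominated.*

3. *The trichotomy holds for the ordinary methods achieving $(a)+(b)+(c^\circ)$ if and only if the u-minimal states are dense and each $N_G$ is covered by countably many sealed subsets of $M_G$.*
4. *The trichotomy holds for the ordinary methods achieving $(a)+(b)+(c)$ if and only if the u-minimal states are dense and each $N_G$ is covered by sealed open subsets of $M_G$.*

The proof is in appendix A. We apply these ideas to three kinds of model.

- The **linear Gaussian model** consists of the nondegenerate Gaussian distributions on $\mathbb R^K$. Its states are the linear Gaussian structural equation models with positive noise variances.
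- For $0<L\le\infty$, the model $\mathrm{Lip}_L$ consists of the strictly positive Lipschitz densities on $[0,1]^K$ whose Lipschitz constant is less than $L$.
- In a **density model**, each variable is either **discrete** (a countable range with counting measure) or **continuous** ($[0,1]$ with Lebesgue measure). The model contains every distribution with a density for the product measure.

**Theorem 3.** *In each of these models, the trichotomy holds for the tunable methods achieving $(a)+(b)+(c)$. For ordinary methods the following hold, with $K\ge3$ in clauses 2–4.*

1. *In the linear Gaussian model, and in $\mathrm{Lip}_L$ with $L<\infty$, the trichotomy holds for $(a)+(b)+(c)$.*
2. *In $\mathrm{Lip}_\infty$, the trichotomy holds for $(a)+(b)+(c^\circ)$, but $(a)+(b)+(c)$ is unachievable.*
3. *In a density model with only continuous variables, $(a)+(b)$ is unachievable. But $(a)$ is achievable, with convergence that is uniform near every state of a dense open set.*
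4. *In a density model with both a discrete and a continuous variable, even $(a)$ is unachievable.*

The proof is in appendix C. Clause 1 settles the linear Gaussian conjecture. Clause 2 shows that the boundary for $(c)$ differs from the boundary for pointwise consistency: in $\mathrm{Lip}_\infty$, one ordinary method succeeds in all faithful states.

The contrast between clauses 3 and 4 has a short explanation. An edge between continuous variables allows an arbitrarily small perturbation that removes all probability from a finely scattered set. A fixed small ball of conditionally independent distributions cannot mimic the result. When one end of the edge is discrete, no such perturbation is available, and the ball mimics an entire open set.

## 6 Proof of a Key Lemma

The following lemma explains why a tolerance removes all restrictions on the variables.

Identify each range with a Borel subset of $\{0,1\}^{\mathbb N}$. For a set $A$ of variables, let $A^{(m)}$ record the first $m$ digits of each member. The events $\{A^{(m)}=a\}$ are called **cells**. With the empty event, they form a countable $\pi$-system generating $\sigma(A)$. Let $\Delta_m(P,Q)\le\Delta(P,Q)$ be the total variation distance between the laws of the first $m$ digits of all variables.

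**Lemma 4 (The Tolerance Lemma).** *There are functionals $\theta_G\ge0$ and statistics $\hat\theta_{G,n}$ such that:*

1. *$\theta_G(P)=0$ exactly when $G$ is Markov to $P$, and $|\theta_G(P)-\theta_G(Q)|\le4\Delta(P,Q)$.*
2. *For every $P$ and $\eta>0$ there is $n_0$ such that, whenever $n\ge n_0$ and $\Delta(P,Q)<\eta/12$,*
$$Q^n\Big(\max_G|\hat\theta_{G,n}-\theta_G(P)|\ge\eta\Big)\le2^{\sqrt n}e^{-n\eta^2/72}.$$

*Proof.* **Step 1: discretization.** For disjoint sets $A,C$ of variables, put
$$e_m^{A\mid C}(P)=\sum_{r=1}^m2^{-r}\sum_a\mathbb E_P\big[P(A^{(r)}=a\mid C^{(m)})^2\big].$$
On nonnegative vectors define $f(v)=\|v\|_2^2/\|v\|_1$, with $f(0)=0$. The sum over $a$ equals $\sum_c f(v_c)$, where $v_c(a)=P(A^{(r)}=a,C^{(m)}=c)$.

With $u=v/\|v\|_1$, the partial derivatives of $f$ are $2u_a-\|u\|_2^2$. These lie between $-1$ and $2u_a-u_a^2\le1$. So $f$ is $1$-Lipschitz in $\ell^1$, and $e_m^{A\mid C}$ is $2$-Lipschitz in $\Delta_m$.

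For a statement $\sigma=(A\perp B\mid C)$, set $\theta_{\sigma,m}=e_m^{A\mid B\cup C}-e_m^{A\mid C}$. Set $\theta_{G,m}=\max_{\sigma\in\mathcal I(G)}\theta_{\sigma,m}$, an empty maximum being $0$. Then, for every $m$,
$$|\theta_{G,m}(P)-\theta_{G,m}(Q)|\le4\Delta_m(P,Q).\tag{2}$$

**Step 2: the limit.** By martingale convergence, dominated convergence, and the Pythagorean identity for conditional expectations,
$$\theta_{\sigma,m}(P)\to\sum_{r\ge1}2^{-r}\sum_a\mathbb E_P\Big[\big(P(A^{(r)}=a\mid B,C)-P(A^{(r)}=a\mid C)\big)^2\Big].$$
This is a dependence measure of the kind used by Azadkia and Chatterjee (2021). Since cells generate $\sigma(A)$, it vanishes exactly when the statement holds. So $\theta_G=\lim_m\theta_{G,m}$ satisfies clause 1.

**Step 3: estimation.** Let $m=\lfloor(\log_2n)/(2K)\rfloor$ and $\hat\theta_{G,n}=\theta_{G,m}(\hat P_n)$, where $\hat P_n$ is the empirical distribution. There are at most $\sqrt n$ joint cells at level $m$. Hoeffding's inequality and a union bound over sets of cells give
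$$Q^n\big(\Delta_m(\hat P_n,Q)\ge\eta/12\big)\le2^{\sqrt n}e^{-n\eta^2/72}.$$
By (2),
$$|\hat\theta_{G,n}-\theta_G(P)|\le4\Delta_m(\hat P_n,Q)+4\Delta(Q,P)+|\theta_{G,m}(P)-\theta_G(P)|.$$
The last term does not involve $Q$, and for large $n$ it is below $\eta/3$ for every $G$. Clause 2 follows. ∎

The discretization bias at $P$ may vanish arbitrarily slowly. But the constant in (2) does not depend on the resolution, so all distributions near $P$ have nearly the same bias. A positive tolerance absorbs the difference.

Clause 1 also shows that each $M_G$ is closed in $\mathcal P$, a fact due to Lauritzen (2024).

## 7 Closing: Some Open Questions

Two questions remain. First, clauses 3 and 4 of theorem 2 use domination to select countably many tests, and it would be useful to have an equally explicit criterion for undominated models. Second, the method in clause 3 of theorem 3 converges locally uniformly on a dense open set, but it may also converge non-uniformly at other states. Whether $(a)+(c)$ is achievable in that model is not settled here.

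## Appendix A: Proof of Theorem 2

### A.1 Statistical Preliminaries

A **test** is a sequence of measurable accept/reject rules. Below, "accepts" and "rejects" mean "with probability tending to $1$" whenever a distribution or set of distributions is specified. For a measurable function $h$ of $\ell$ observations with $|h|\le1$, write $\mu_h(P)=\int h\,dP^\ell$. Then $|\mu_h(P)-\mu_h(Q)|\le2\ell\,\Delta(P,Q)$. In particular, $\operatorname{Mim}(U)$ is closed in $\mathcal P$.

**Lemma 5.**

1. *Given countably many such functions $h_k$, let $Z=\{P:\mu_{h_k}(P)\le0\text{ for all }k\}$. Some test accepts uniformly on $Z$ and rejects uniformly near each $P\notin Z$.*
2. *If $\mathcal P$ is dominated and $U\subseteq\mathcal P$, some test accepts uniformly on $U$ and rejects uniformly near each $P\in\mathcal P\setminus\operatorname{Mim}(U)$.*

*Proof.* Form $b=\lfloor\sqrt n\rfloor$ disjoint blocks of $b$ observations. Consider those $h_k$ with $k\le n$ that have at most $b$ arguments. Reject if the average of one of them over the blocks exceeds $n^{-1/8}$.

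On $Z$, Hoeffding's inequality bounds the rejection probability by $n\exp(-bn^{-1/4}/2)\to0$. If $P\notin Z$, there are $k$ and $\gamma>0$ with $\mu_{h_k}>\gamma$ on a neighborhood of $P$. There the acceptance probability is eventually at most $\exp(-b\gamma^2/8)$. This proves clause 1.

For clause 2, shifting and rescaling shows that $\mathcal P\setminus\operatorname{Mim}(U)$ is the union of the open sets $\{\mu_h>0\}$, over those $h$ with $|h|\le1$ and $\mu_h\le0$ on $U$. A dominated model on a standard Borel space is separable, so countably many of these sets suffice. Apply clause 1. ∎

### A.2 What Must Be Secured and What Must Be Sacrificed

**Lemma 6.** *A method achieves $(b)$ if and only if, for every $P\in\mathcal P$, its domain contains some state $(G,P)$. This remains true if only ordinary methods are considered.*

*Proof.* By (1), such a domain cannot be enlarged.

Conversely, suppose that the domain contains no state with distribution $P_0$. Apply lemma 5 to the functions $\pm(1_E-P_0(E))$, with $E$ ranging over cells. The resulting test accepts at $P_0$ and rejects at every other distribution. For each $\lambda$, modify the method to output the complete graph's hypothesis whenever this test accepts. The domain gains a state with distribution $P_0$ and loses nothing. An ordinary method stays ordinary. ∎

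*Proof of clause 1.* The domain $D$ is open and dense. We first repeat the sacrifice argument of Lin and Zhang. Suppose that $(G,P)\in D$, and that $P\in M_{G'}$ with $\mathcal I(G')\supsetneq\mathcal I(G)$. By openness, $(G,Q)\in D$ for all $Q\in M_G$ close to $P$. By density, there are $Q\in M_{G'}\subseteq M_G$ arbitrarily close to $P$ with $(G',Q)\in D$. This contradicts (1). So $D$ contains only minimal states.

Now let $(G,P)$ be u-minimal. By lemma 6, some $(G',P)$ is in $D$. It is minimal, so $G'\sim G$ and $(G,P)\in D$. ∎

### A.3 Construction of Methods

Following Lin and Zhang, call a linear order of the equivalence classes **admissible** if $G'$ precedes $G$ whenever $\mathcal I(G')\supsetneq\mathcal I(G)$. For such an order $\prec$, define
$$D_\prec=\{(G,P):P\in M_G,\text{ and }P\notin M_{G'}\text{ for all }G'\prec G\}.$$
This set is open, consists of minimal states, and contains a state for every $P$. Hence it contains all u-minimal states. By (1), any domain that includes $D_\prec$ equals $D_\prec$.

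**Lemma 7.** *Suppose that the u-minimal states are dense. Then a method with domain $D_\prec$ achieves $(a)+(b)+(c^\circ)$. The trichotomy holds for any class of methods achieving $(a)+(b)+(c^\circ)$ in which every $D_\prec$ occurs as a domain.*

*Proof.* The first claim follows from the preceding remarks and lemma 6.

Let $(G,P)$ be minimal. List first the classes that entail strictly more than $G$, then $G$, then the rest, ordering each group by decreasing $|\mathcal I(\cdot)|$. This order is admissible and puts $(G,P)$ in $D_\prec$. If $(G,P)$ is not u-minimal, apply the same construction to a minimal $(G',P)$ with $G'\not\sim G$. This gives a domain that omits $(G,P)$. Clause 1 of theorem 2 supplies the rest. ∎

*Sufficiency in clause 2.* Fix an admissible order. Let $\hat H^\lambda$ output the first $H_G$ with $\hat\theta_{G,n}\le\lambda$. The complete graph always qualifies.

Let $(G,P)\in D_\prec$. Choose $\gamma>0$ with $\theta_{G'}(P)>\gamma$ for all $G'\prec G$. These inequalities define an open neighborhood $O$ of $P$ in $M_G$. For $Q\in O$ and $\lambda\le\gamma/2$, apply lemma 4 with center $Q$ and $\eta=\lambda$. With probability tending to $1$ uniformly near $Q$,
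$$\hat\theta_{G,n}<\lambda<\hat\theta_{G',n}\qquad\text{for all }G'\prec G.$$
So the domain is $D_\prec$ and $(c)$ holds. Apply lemma 7. ∎

For ordinary methods we use the following construction.

**Lemma 8.** *Suppose that each class $G$ has a test that accepts at every $P\in N_G$ and rejects uniformly near every $P\in\mathcal P\setminus M_G$. Then every $D_\prec$ is the domain of an ordinary method. If acceptance is uniform near each $P\in N_G$ within $M_G$, that method achieves $(c)$.*

*Proof.* Output the first accepted class, or the complete class if there is none. If $(G,P)\in D_\prec$, then $P\in N_G$, and the finitely many earlier classes are rejected uniformly near $P$. ∎

*Sufficiency in clauses 3 and 4.* Cover $N_G$ by sealed sets $U_1,U_2,\dots$. In clause 4 take them open in $M_G$; countably many suffice by separability. Let $T_j$ be the test for $U_j$ from lemma 5. Accept $G$ when
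$$T_j\text{ accepts and }\hat\theta_{G,n}\le1/j\quad\text{for some }j\le n.$$

If $P\in U_j$, lemmas 4 and 5 give acceptance uniformly on $\{Q\in U_j:\Delta(Q,P)<1/(12j)\}$. This set is a neighborhood of $P$ in $M_G$ when $U_j$ is open.

If $P\notin M_G$, write $\theta_G(P)=2\eta>0$. With probability tending to $1$ uniformly near $P$, we have $\hat\theta_{G,n}>\eta$, so only indices $j<1/\eta$ can cause acceptance. Each of these finitely many $T_j$ rejects uniformly near $P$, because $U_j$ is sealed. Apply lemmas 8 and 7. ∎

### A.4 Necessity of the Conditions

*Necessity of density in clauses 2–4.* Suppose that the u-minimal states are not dense. Then, for some $G$, the finitely many closed sets $M_G\cap M_{G'}$ with $\mathcal I(G')\not\subseteq\mathcal I(G)$ cover a nonempty open subset of $M_G$. So one of them has nonempty interior in $M_G$. Choose such a $G'$ with $\mathcal I(G')$ maximal, and call that interior $O$.

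By maximality, $M_G\cap M_{G''}$ is nowhere dense in $M_G$ whenever $\mathcal I(G'')\supsetneq\mathcal I(G')$. Some $P\in O$ avoids all these sets, so $(G',P)$ is minimal. The trichotomy would provide a method achieving $(a)$ whose open domain contains $(G',P)$. That domain contains $(G',Q)$ for all $Q\in O$ close to $P$. By (1) it omits the corresponding states $(G,Q)$, contradicting $(a)$. ∎

For an ordinary method $\hat H$, put
$$F_{G,N}=\{P\in M_G:P^n(\hat H=H_G)\ge2/3\text{ for all }n\ge N\}.$$

**Lemma 9.** *The sets $F_{G,N}$ are closed, and they cover all $P$ with $(G,P)$ in the domain. Under $(c)$, their interiors in $M_G$ do so. Every $Q$ mimicked by $F_{G,N}$ satisfies $Q^n(\hat H=H_G)\ge2/3$ for $n\ge N$. Under $(b)$, each $F_{G,N}$ is sealed.*

*Proof.* The first three sentences follow from the definitions and the continuity of $P\mapsto P^n(\hat H=H_G)$. For the last, let $Q\in\operatorname{Mim}(F_{G,N})$. By lemma 6, some $(G',Q)$ is in the domain. The bound $2/3$ forces $G'\sim G$, so $Q\in M_G$. ∎

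*Necessity of the covers.* In clause 4, each minimal state is in the domain of an ordinary method achieving $(b)+(c)$. Lemma 9 gives a sealed open neighborhood, since subsets of sealed sets are sealed. In clause 3, the minimal states are covered by open domains of ordinary methods achieving $(b)$. Countably many of these domains suffice by separability, and lemma 9 applies to each. ∎

## Appendix B: Proof of Theorem 1

### B.1 Topological Preliminaries

For $\sigma=(A\perp B\mid C)$, define
$$\alpha_\sigma(P)=\sum_{a,b,c}\big(P(a,b,c)P(c)-P(a,c)P(b,c)\big)^2.$$
The probabilities here are *masses of single points*, so only countably many terms are nonzero. If $C$ is empty, read $P(c)=1$. If $\sigma$ holds then $\alpha_\sigma(P)=0$, and the converse is true when $P$ is concentrated on a countable set.

Take four observations, and write $i=_Sj$ when observations $i$ and $j$ agree on the variables in $S$. Expanding the square shows that $\alpha_\sigma(P)$ is the mean of
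$$h_\sigma=1[1=_{ABC}2,\ 1=_C3,\ 1=_C4]-2\cdot1[1=_C2,\ 1=_{AC}3,\ 1=_{BC}4]+1[1=_{AC}2,\ 3=_{BC}4,\ 1=_C3].$$

The next lemma uses the interpolation of Boeken et al. (2026a), who proved density of the faithful states in the unrestricted model.

**Lemma 10.** *In the unrestricted model, the states $(G,P)$ with $\alpha_\sigma(P)>0$ for all $\sigma\notin\mathcal I(G)$ are dense. The faithful states are dense in that model and in every model of theorem 3.*

*Proof.* Every graph $G$ has a faithful network of binary variables (Meek, 1995; Boeken et al., 2026a, theorem 5). Let $\rho_i$ be its kernels, extended multilinearly to parent values in $[0,1]$.

On each range choose distributions $f_{i,0},f_{i,1}$ and a measurable function $\psi_i$ into $[0,1]$ that equals $b$ almost surely under $f_{i,b}$. Use point masses in the unrestricted model and for discrete variables. Otherwise use Lipschitz densities supported in $[0,1/3]$ and $[2/3,1]$, and a Lipschitz $\psi_i$. Put
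$$r_i(\cdot\mid x_{\mathrm{pa}(i)})=\sum_{b=0}^1\rho_i\big(b\mid\psi(x_{\mathrm{pa}(i)})\big)f_{i,b}.$$
Given $P\in M_G$ with kernels $p_i$, let $P_t$ have kernels $(1-t)p_i+tr_i$. Then $G$ is Markov to $P_t$, the measure $P_t$ is a polynomial in $t$, and $\Delta(P_t,P)\le Kt$.

Under $P_1$, the variables $T_i=\psi_i(X_i)$ follow the binary network. The law of $(T_A,T_B)$ given the variables in $C$ equals its law given $T_C$. So $P_1$ violates every $\sigma\notin\mathcal I(G)$.

In the unrestricted model, $\alpha_\sigma(P_t)=\int h_\sigma\,dP_t^4$ is therefore a nonnegative polynomial on $[0,1]$ that is positive at $t=1$. It is positive for all small $t>0$, as required.

In the density and Lipschitz models, $\sigma$ holds of $P_t$ exactly when its densities satisfy $p_t(a,b,c)p_t(c)-p_t(a,c)p_t(b,c)=0$ almost everywhere. The left side is a polynomial in $t$ with coefficients in the vector space of measurable functions modulo null sets. It is nonzero at $t=1$, so it has finitely many roots. If $P\in\mathrm{Lip}_L$, its conditional densities are positive and Lipschitz. Then $p_t$ is a polynomial with Lipschitz coefficients, and $P_t\in\mathrm{Lip}_L$ for small $t$.

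In the linear Gaussian model, the unfaithful parameters of each graph have Lebesgue measure zero (Spirtes et al., 2000, theorem 3.2). The distribution depends continuously on the parameters by Scheffé's lemma, so density follows. ∎

### B.2 Mimicry

Let $K\ge3$ and $W=(X_3,\dots,X_K)$. Let $G_*$ be complete on $W$, with every member of $W$ a parent of both $X_1$ and $X_2$, and with no edge between $X_1$ and $X_2$. Then $M_*:=M_{G_*}$ is defined by the single statement $X_1\perp X_2\mid W$.

Let $P$ have $W$-marginal $\nu$, and let $P_w$ be the conditional law of $(X_1,X_2)$. A **decomposition** of $P$ is a countable mixture
$$P_w=\sum_t\pi_t(w)\kappa_t(w),$$
measurable in $w$, in which each $\kappa_t(w)$ is a product distribution and one weight equals $1$ whenever $w$ is an atom of $\nu$. Its **spread** is
$$\int\sum_t\pi_t(w)\,\Delta(\kappa_t(w),P_w)\,\nu(dw).$$
For a measurable choice of indices $\tau(w)$, let $Q^\tau$ have marginal $\nu$ and conditional laws $\kappa_{\tau(w)}(w)$. Every $Q^\tau$ satisfies $X_1\perp X_2\mid W$.

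**Lemma 11.** *If the spread is less than $r$, then $\{Q^\tau:\Delta(Q^\tau,P)<r\}$ mimics $P$.*

*Proof.* Partition the non-atoms of $\nu$ into $k$ sets of mass at most $1/k$. Give the sets independent uniform random numbers $\xi_1,\dots,\xi_k\in(0,1)$. For $w$ in the $j$th set, let $\tau(w)$ be the $\xi_j$-quantile of $\pi(w)$. At an atom, use the index of weight $1$.

We have $\Delta(Q^\tau,P)\le\int\Delta(\kappa_{\tau(w)}(w),P_w)\,\nu(dw)$. The right side has mean equal to the spread, and is a sum of $k$ independent terms in $[0,1/k]$. By Chebyshev's inequality, $\Pr(\Delta(Q^\tau,P)\ge r)\to0$ as $k\to\infty$.

Now draw $\tau$ and then $n$ observations from $Q^\tau$. Their $W$-values have law $\nu^n$ and are independent of $\tau$. Given $W$-values of which no two lie in the same set of the partition, the pairs $(X_1,X_2)$ are independent with laws $P_{w_1},\dots,P_{w_n}$. The exceptional event has probability at most $\binom n2/k$. So, for $|h|\le1$,
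$$\Big|\mathbb E_\xi\int h\,d(Q^\tau)^n-\int h\,dP^n\Big|\le n^2/k.$$
Let $k\to\infty$. ∎

**Lemma 12.** *Let $K\ge3$. Take the unrestricted model with $X_3$ uncountable, or a density model with $X_3$ continuous.*

1. *If an ordinary method achieves $(a)$, some $F_{G_*,N}$ has nonempty interior in $M_*$.*
2. *No nonempty open subset of $M_*$ is sealed.*
3. *No ordinary method achieves $(a)+(b)$.*

*Proof.* These models are complete under $\Delta$, and $M_*$ is closed and nonempty. Under $(a)$, it is covered by a nowhere dense set and the closed sets $F_{G_*,N}$. Baire's theorem gives clause 1.

For clause 2, fix $P_0\in M_*$ and $0<\epsilon<1$. Choose a nonatomic law $\nu'$ for $W$, with a density if the model requires one. Split the range of $W$ into more than $1/\epsilon$ sets of positive $\nu'$-measure. One of them, $T$, has $P_0(W\in T)<\epsilon$. With $f_{i,b}$ as in lemma 10, put
$$P=(1-\epsilon)P_0(\cdot\mid W\notin T)+\epsilon\,\nu'(\cdot\mid T)\otimes\tfrac12\big(f_{1,0}\otimes f_{2,0}+f_{1,1}\otimes f_{2,1}\big).$$
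Then $P\in\mathcal P$ and $\Delta(P,P_0)\le2\epsilon$. Given $W=w\in T$, the variables $\psi_1(X_1)$ and $\psi_2(X_2)$ are the same fair coin, so $P\notin M_*$.

The display gives a decomposition with one component off $T$ and two on $T$. Its spread is at most $\epsilon$. By lemma 11 with $r=2\epsilon$, the ball of radius $4\epsilon$ about $P_0$ in $M_*$ mimics $P$.

Clause 3 follows from clauses 1 and 2 and lemma 9. ∎

### B.3 The Three Clauses

Clause 1 follows from lemma 10 and clause 2 of theorem 2.

For clause 2 we need the tests of lemma 8. Tests for these two cases are known in various forms (see Sutherland, 2026, propositions 1.1 and 1.2), and lemma 5 gives the required uniformity directly.

- If all ranges are countable, apply lemma 5 to the functions $h_\sigma/2$ with $\sigma\in\mathcal I(G)$. The set $Z$ is exactly $M_G$.
- If $K=2$, only the empty graph needs a test. Use the functions $\pm1_E(x_1)\big(1_F(x_2)-1_F(x_2')\big)$ of two observations $x,x'$, with $E,F$ ranging over cells. Then $Z$ is the set of product distributions.

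Lemmas 8, 10, and 7 now give clause 2.

For clause 3, lemma 12 excludes $(a)+(b)$, after renumbering the variables. The method that always outputs the complete graph's hypothesis achieves $(c)$, and it achieves $(b)$ by lemma 6.

It remains to achieve $(a)+(c)$. Apply lemma 5 to $\{h_\sigma/2:\sigma\in\mathcal I(G)\}$ as above. The acceptance set $Z_G$ now includes $M_G$, perhaps strictly. Output the first accepted class in an admissible order. At any $P$, this method converges to the first $H_G$ with $P\in Z_G$. If that hypothesis is true in the given state, convergence is uniform near the state: $G$ is accepted uniformly on $M_G$, and earlier classes are rejected uniformly near $P$. Hence $(c)$ holds and the domain is open.

If $G'\prec G$, then $\mathcal I(G')\not\subseteq\mathcal I(G)$. So the domain contains every $(G,P)$ with $\alpha_\sigma(P)>0$ for all $\sigma\notin\mathcal I(G)$. These states are dense by lemma 10, which gives $(a)$. ∎

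## Appendix C: Proof of Theorem 3

By lemma 10, the u-minimal states are dense in all these models. Theorem 2 then gives the claim about tunable methods.

### C.1 Gaussian and Lipschitz Models

Every totally bounded $U\subseteq M_G$ is sealed. Indeed, let $\theta_G(Q)=2\eta>0$, and cover $U$ by finitely many balls of radius $\eta/12$ centered in $U$. By lemma 4, the probability of $\{\hat\theta_{G,n}\ge\eta\}$ tends to $0$ uniformly on $U$, and to $1$ under $Q$. So $U$ does not mimic $Q$.

Nondegenerate Gaussians converge in total variation to a nondegenerate Gaussian exactly when their means and covariances converge to its own. So the linear Gaussian model is locally compact, and sufficiently small balls in $M_G$ are totally bounded. For $L<\infty$, the whole of $\mathrm{Lip}_L$ is totally bounded by the Arzelà–Ascoli theorem. Clause 4 of theorem 2 now gives clause 1.

The model $\mathrm{Lip}_\infty$ is a countable union of totally bounded sets. Clause 3 of theorem 2 gives the positive half of clause 2.

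For the negative half, an ordinary method achieving $(a)+(b)+(c)$ would yield a nonempty sealed open set $U\subseteq M_*$, by lemma 9. Take $P_0\in U$ with density $p(w)a(x_1\mid w)b(x_2\mid w)$. The three factors are Lipschitz and bounded away from zero. We perturb as in Sutherland (2026, lemma 4.4). Let $u(x)=2x-1$. For measurable $s$ with $|s|\le1$, let $Q_s$ have density
$$p(w)\big(a(x_1\mid w)+\delta s(w)u(x_1)\big)\big(b(x_2\mid w)+\delta s(w)u(x_2)\big).$$
Since $\Delta(Q_s,P_0)\le\delta$, we can fix $\delta>0$ so small that $Q_s\in U$ for every Lipschitz $s$. By approximation of $s$ in $L^1$, every $Q_s$ is a total variation limit of members of $U$.

The distribution $P=\frac12(Q_1+Q_{-1})$ has density $p(w)\big(ab+\delta^2u(x_1)u(x_2)\big)$, so it lies in $\mathrm{Lip}_\infty\setminus M_*$. By lemma 11 it is mimicked by the $Q_s$ with $s$ taking values $\pm1$. By continuity of $\mu_h$, it is mimicked by $U$. So $U$ is not sealed, a contradiction. ∎

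### C.2 Densities with Only Continuous Variables

Lemma 12 excludes $(a)+(b)$. The positive claim rests on the following lemma.

**Lemma 13.** *Let $(G,P_0)$ be faithful, and let $U$ be the open ball of radius $r$ about $P_0$ in $M_G$. If $r$ is small enough, then $\operatorname{Mim}(U)\cap M_{G'}$ is nowhere dense in $M_{G'}$ for every $G'\not\sim G$.*

*Proof.* Taking $n=1$ in the definition of mimicry shows that $\operatorname{Mim}(U)$ lies within distance $r$ of $P_0$. So for small $r$ it misses every $M_{G'}$ that does not contain $P_0$. Fix such an $r\le1/12$.

Any remaining $G'$ has $\mathcal I(G')\subsetneq\mathcal I(G)$. It then has an edge $X\to Y$ whose ends are nonadjacent in $G$. For otherwise the two graphs would have the same adjacencies. They would also have the same unshielded colliders, since a set separating the ends of an unshielded triple contains the middle vertex exactly when that vertex is not a collider. They would thus be equivalent (Verma and Pearl, 1990). Choose $C$ with $(X\perp Y\mid C)\in\mathcal I(G)$.

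**Step 1: bounded parts of the conditional densities.** Let $Q\in U$ have density $q$. Put $f_c(x)=\min\{q(x\mid c),\Lambda\}$ and $g_c(y)=\min\{q(y\mid c),\Lambda\}$. The set $\{c:q(c)<p_0(c)/2\}$ has $Q$-probability at most $r$, because $q\le p_0-q$ there. Off this set,
$$\big(q(x,c)-\Lambda q(c)\big)_+\le\big(q(x,c)-p_0(x,c)\big)_++\big(p_0(x,c)-\Lambda p_0(c)/2\big)_+.$$
The first term on the right integrates to at most $r$. So does the second, for a large $\Lambda$ that does not depend on $Q$. Hence $\int(1-\int f_c)\,q(c)\,dc\le3r$, and likewise for $g_c$. It follows that
$$\int\Big(\int f_c\Big)\Big(\int g_c\Big)q(c)\,dc\ge1-6r\ge\tfrac12\qquad\text{for all }Q\in U.\tag{3}$$

**Step 2: a scattered set.** For $0<\eta<1$ and $\zeta>0$ there is a Borel set $E\subseteq[0,1]^2$, each of whose sections $\{y:(x,y)\in E\}$ has measure less than $1$, such that
$$\Big|\iint(1_E-\eta)f(x)g(y)\,dx\,dy\Big|\le\zeta\quad\text{for all measurable }f,g:[0,1]\to[0,1].\tag{4}$$
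To obtain it, include each square of a $k\times k$ grid independently with probability $\eta$. By bilinearity, it suffices to check (4) when $f$ and $g$ are indicators of unions of grid intervals. By Hoeffding's inequality, the probability that either requirement fails is at most $2\cdot4^ke^{-2\zeta^2k^2}+k\eta^k$. This is less than $1$ for large $k$.

By (3), (4), and conditional independence,
$$Q(E)\ge\eta/2-\Lambda^2\zeta\qquad\text{for all }Q\in U.$$

**Step 3: emptying the set.** Let $P\in M_{G'}$. Approximate its $(X,Y)$-density in $L^1$ by a finite linear combination of indicators of rectangles. Then (4) shows that $P(E)\to\eta$ as $\zeta\to0$. Choose $\zeta$ so that $P(E)\le2\eta$ and $\Lambda^2\zeta\le\eta/4$.

Change the mechanism of $Y$ as follows: whenever it would put $(X,Y)$ in $E$, redraw $Y$ uniformly from $\{y:(X,y)\notin E\}$. Since $X$ is a parent of $Y$ in $G'$, the resulting distribution $P'$ lies in $M_{G'}$. It satisfies $\Delta(P,P')\le2\eta$ and $P'(E)=0$. Since $Q(E)\ge\eta/4$ throughout $U$, we have $P'\notin\operatorname{Mim}(U)$.

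As $P$ and $\eta$ were arbitrary, the closed set $\operatorname{Mim}(U)\cap M_{G'}$ has dense complement in $M_{G'}$. ∎

Now take a countable base of nonempty open sets $\{G_j\}\times O_j$ for the state space. Recursively choose balls $U_j\subseteq O_j$ as in lemma 13, with
$$U_j\cap\operatorname{Mim}(U_i)=\varnothing\qquad\text{whenever }i<j\text{ and }G_i\not\sim G_j.$$
This is possible because removing finitely many closed nowhere dense sets from $O_j$ leaves a nonempty open set, which contains a faithful distribution by lemma 10.

Let $T_i$ be the test for $U_i$ from lemma 5. Output $H_{G_i}$ for the least $i\le n$ such that $T_i$ accepts, and any fixed hypothesis if there is none. Uniformly near any $P\in U_j$ within $M_{G_j}$, the test $T_j$ accepts and every earlier test with an inequivalent graph rejects. So the method converges to the truth uniformly near each state of the dense open set $\bigcup_j\{G_j\}\times U_j$. This proves clause 3. ∎

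### C.3 Densities with Variables of Both Kinds

Renumber so that $X=X_1$ is discrete and $X_3$ is continuous, and write $Y=X_2$. The law of $W$ is then nonatomic throughout the model.

**Lemma 14.** *For $P_0\in M_*$ and $0<\delta<1$, the ball of radius $9\delta$ about $P_0$ in $M_*$ mimics every $P\in\mathcal P$ sufficiently close to $P_0$.*

*Proof.* Write $p_0(x,y,w)=p_0(w)a(x\mid w)b(y\mid w)$. Choose $0<\gamma<1$ with $\big(\frac{1+\gamma}{1-\gamma}\big)^2\le1+\delta^2$. Since $X$ is discrete, we can choose $\beta>0$ with $P_0(a(X\mid W)<\beta)\le\delta$. Let $P$, with density $p$, satisfy
$$\Big(1+\frac2{\beta\gamma}\Big)\Delta(P,P_0)\le\delta.$$

**Step 1: a large rectangle.** The set $\Gamma=\{|p-p_0|>\gamma p_0\}$ has $P_0(\Gamma)\le2\Delta(P,P_0)/\gamma$. Define
$$\mathcal X_w=\{x:a(x\mid w)\ge\beta\},\qquad\mathcal Y_w=\{y:(x,y,w)\notin\Gamma\text{ for all }x\in\mathcal X_w\},$$
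and $R_w=\mathcal X_w\times\mathcal Y_w$. If $y\notin\mathcal Y_w$, the conditional $P_0$-probability of $\Gamma$ given $(y,w)$ is at least $\beta$. So $P_0(Y\notin\mathcal Y_W)\le P_0(\Gamma)/\beta$, and therefore
$$P\big((X,Y)\notin R_W\big)\le2\delta.\tag{5}$$

**Step 2: decomposition on the rectangle.** Fix $w$ with $p(w)>0$ and $P_w(R_w)>0$. Let $J$ be the density of $P_w$ conditioned on $R_w$, with marginals $a'$ and $b'$. On $R_w$, the density $J$ is proportional to a product density times a function $\phi$ with values in $[1-\gamma,1+\gamma]$.

Consequently $J/(a'b')=\phi\bar\phi/(\phi_1\phi_2)$, where $\phi_1(x)$, $\phi_2(y)$, and $\bar\phi$ are the two partial averages and the full average of $\phi$ under that product density. By the choice of $\gamma$,
$$J(x,y)=a'(x)b'(y)\big(1+\delta^2v(x,y)\big),\qquad|v|\le1.$$
Since $a'$ and $b'$ are the marginals of $J$, the function $v$ has mean zero in each argument, almost surely in the other. Let $e_x$ be the point mass at $x$. Direct expansion gives
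$$J=\sum_xa'(x)\Big[\big((1-\delta)a'+\delta e_x\big)\otimes b'\big(1+\delta v(x,\cdot)\big)\Big].$$
Each bracket of positive weight is a product density within $2\delta$ of $a'\otimes b'$. It is thus within $3\delta$ of $J$, and within $3\delta+P_w(R_w^c)$ of $P_w$.

**Step 3: the remainder.** Split the part of $P_w$ outside $R_w$ according to the value of $X$. This writes it as a countable mixture of product densities, with total weight $P_w(R_w^c)$. Give any component of weight zero a fixed product density.

All these formulas are measurable in $w$. By (5), the resulting decomposition has spread at most $3\delta+2\cdot2\delta=7\delta$. Apply lemma 11 with $r=8\delta$, and recall that $\Delta(P,P_0)\le\delta$. ∎

Suppose that an ordinary method achieves $(a)$. By lemma 12, some $F_{G_*,N}$ contains a ball of $M_*$. By lemma 14, it mimics every member of a nonempty open set $O\subseteq\mathcal P$. By lemma 9, $P^n(\hat H=H_{G_*})\ge2/3$ for all $P\in O$ and $n\ge N$. If $G$ is a complete graph, the method therefore fails throughout the open set $\{G\}\times O$. This contradicts $(a)$ and proves clause 4. ∎
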